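# Optimal Read-out of Quantum States in the Row Space of a Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum linear-algebra algorithm usually ends with a state, and turning that state into a classical vector can cost more than computing it. Zhang, Hsieh, Liu and Tao showed that a state in the row space of a QRAM-stored matrix, of rank $r$ and condition number $\kappa$, can be written as a combination of $r$ rows with error $\epsilon$. Their protocol takes $O(r^4\epsilon^{-2})$ copies and $O(r^{27}\kappa^{14r}+r^{18}\kappa^{8r}\epsilon^{-2})$ queries. We determine the complexity of this task. A single protocol uses $O(r\epsilon^{-2})$ copies and $O(r^{3/2}\kappa\epsilon^{-1})$ queries and returns a combination of $\lceil 1.01r\rceil$ rows. Both bounds are optimal up to constant factors. With a polylogarithmic factor more queries, the output has at most $r$ rows. The query cost is thus linear in $1/\epsilon$, although the state is available only through copies. The protocol has polynomial gate complexity and extends to mixed states.

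## I. Introduction

Quantum algorithms for linear algebra, beginning with the linear system solver [2], encode a $d$-dimensional answer in about $\log d$ qubits. Their usefulness depends on loading the input and on extracting the answer [3]. Quantum random access memory (QRAM) is the standard model for loading. For extraction, general tomography needs $\Theta(d\epsilon^{-2})$ copies of a pure state, or $\tilde\Theta(d\epsilon^{-1})$ calls to a unitary preparing it [4, 5]. Either cost removes an exponential saving in $d$.

Zhang, Hsieh, Liu and Tao [1] observed that the answer often lies in the row space of the input matrix $A$. If $A$ has low rank, a short list of row indices and coefficients then describes the answer. Their main theorem finds such a list with $O(r^4\epsilon^{-2})$ copies and $O(r^{27}\kappa^{14r}+r^{18}\kappa^{8r}\epsilon^{-2})$ queries. They asked for a bound polynomial in both $r$ and $\kappa$, and proposed an extension to mixed states.

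Several later works treat neighbouring problems. Li and Liu [6] study quantum orthonormalization and QR decomposition. Bellante, Vanerio and Zanero [7] recover sparse expansions in an incoherent dictionary. They need a preparation unitary for the state, and their cost grows as the square root of the dictionary size. Arunachalam and Dutt [8] learn expansions of bounded $\ell^1$ norm from copies, with polynomial overhead over a weak agnostic learner for the dictionary. Bene Watts et al. [9] prepare the antisymmetric state over the support of a rank-$r$ density matrix from $O(r/\lambda_{\min})$ copies. Applied to $AA^T/\|A\|_F^2$, their method yields a row basis in $O(r^2\kappa^2)$ queries. Polynomial read-out bounds can be assembled from such tools. To our knowledge, the optimal copy and query complexities have not been determined.

In this work we determine both and attain them simultaneously. The first step is to find a basis, for which Ref. [1] spends $O(r^{27}\kappa^{14r})$ queries.

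**Theorem 1 (Informal).** *An expected $O(r^{3/2}\kappa)$ queries suffice to sample $r$ linearly independent rows of $A$, with probability exactly proportional to their squared volume.*

*Main Result.* Write $a_i=A_i/\|A_i\|$ for the normalized rows. An *$s$-term description* of a real unit vector $v$ with error $\epsilon$ is a list of at most $s$ indices $g(j)$ and real numbers $x_j$ such that
$$\min_{\pm}\Big\|\sum_j x_j a_{g(j)}\pm v\Big\|\le\epsilon .$$
The sign is unavoidable, since copies do not determine it. The output of Ref. [1] is the case $s=r$.

**Theorem 2.** *Let $A\in\mathbb R^{m\times d}$ have rank $r$ and condition number at most $\kappa$. Let $v$ be a unit vector in its row space, and let $0<\epsilon<1$. From $O(r\epsilon^{-2})$ copies of $|v\rangle$, either of the following can be obtained with error $\epsilon$ and probability at least $2/3$.*

*(a) For any $r\le s\le 2r$, an $s$-term description, using*
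$$O\Big(\sqrt{\tfrac{s}{s-r+1}}\;r^{3/2}\kappa\,\epsilon^{-1}\Big)$$
*queries. For $s=\lceil1.01r\rceil$ this is $O(r^{3/2}\kappa\epsilon^{-1})$.*

*(b) An $r$-term description, using $O\big(r^{3/2}\kappa\epsilon^{-1}\,\mathrm{polylog}(2r\kappa/\epsilon)\big)$ queries.*

*Both protocols use $\mathrm{poly}(r,\kappa,1/\epsilon,\log(md))$ other operations.*

**Theorem 3.** *Let $r\ge3$, $\kappa\ge48$ and $\epsilon\le1/100$. Suppose a protocol outputs, on all inputs as in Theorem 2 and with probability at least $2/3$, a description with error $\epsilon$ and any number of terms. In the worst case it needs $\Omega(r\epsilon^{-2})$ copies, even if queries are free. It also needs $\Omega(r^{3/2}\kappa\epsilon^{-1})$ queries, even if copies are free.*

For small $\epsilon$, Theorem 2 makes fewer queries than it consumes copies. This is possible because all copies are measured jointly, by one weak coupling to a Gaussian pointer. The pointer's covariance is chosen so that its noise is harmless once the coefficients are multiplied by the rows. No Gram matrix is ever estimated.

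Section II presents the protocol and Section III its applications. The proofs of the subroutines and of Theorem 3 are in the appendices.

## II. State Read-Out Framework

Put $\pi_i=\|A_i\|^2/\|A\|_F^2$. As in Ref. [1], the input oracles are
$$V_A|0\rangle=\sum_i\sqrt{\pi_i}\,|i\rangle,\qquad U_A|i\rangle|0\rangle=|i\rangle|a_i\rangle .$$
A query is a possibly controlled call to either oracle or its inverse. The other operations are one- and two-qubit gates and classical real arithmetic.

The rank $r$ is known, as is a number
$$K\ge\|A\|_F/\sigma_r(A),$$
where $\sigma_r(A)$ is the least nonzero singular value. One may take $K=\sqrt r\,\kappa$. We prove the upper bounds with $rK$ in place of $r^{3/2}\kappa$.

A matrix $B$ is *block-encoded* if $B=E_1^\dagger\mathcal WE_2$, where $\mathcal W$ is an available unitary and the isometries $E_1,E_2$ append zero qubits. For known indices $g(1),\dots,g(s)$ and a known probability vector $q$, the matrix
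$$B=\big(\sqrt{q_1}\,a_{g(1)},\dots,\sqrt{q_s}\,a_{g(s)}\big)\in\mathbb R^{d\times s}\tag{1}$$
is block-encoded with one query. Indeed, map $|j\rangle|0\rangle$ to $|j\rangle|a_{g(j)}\rangle$ and then undo the preparation of $\sum_j\sqrt{q_j}|j\rangle$ on the first register.

The protocol selects rows, measures their coefficients and, for part (b), eliminates surplus rows.

### A. Basis Sampling

Let $|A\rangle=U_AV_A|0\rangle|0\rangle$, and call its two parts the index register and the row register. We build the antisymmetric state over the column space of $A$, one index register at a time. This growth scheme is used with copies in Ref. [9], and the link between antisymmetric states and volume sampling is well known [10]. Here each growth step is amplified, with a random number of iterations as in Ref. [11], by reflecting about the *new* copy only.

**Algorithm 1 (Antisymmetric row sampling).**

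1. Prepare $|A\rangle$ and discard its row register.
2. For $\ell=1,\dots,r-1$:
   - Append a new $|A\rangle$. Let $P$ project the new pair of registers onto $|A\rangle$. Let $Q$ project the $\ell+1$ index registers onto their antisymmetric subspace.
   - Measure $Q$. While the outcome is $0$, apply $[(2P-I)(I-2Q)]^j$ and measure again. Each time, $j$ is uniform in $\{0,\dots,N_\ell-1\}$, where $N_\ell=\lceil2K\sqrt{(\ell+1)/(r-\ell)}\rceil$.
   - Discard the new row register.
3. Measure the index registers to obtain $g(1),\dots,g(r)$.

The formal version of Theorem 1 follows. Its proof is in Appendix A.

**Theorem 4.** *Algorithm 1 makes $O(rK)$ queries in expectation. It outputs each $r$-element set $S$ with probability proportional to $\det(A_SA_S^T)$, where $A_S$ consists of the rows indexed by $S$.*

We add $s-r$ indices drawn independently from $\pi$, at one query each. The resulting distribution is the volume-rescaled sampling of Dereziński, Warmuth and Hsu [12]. The next bound is a case of their inverse-covariance inequality, and Appendix B includes a proof.

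**Lemma 1.** *For these $s$ indices, let $B$ be the matrix (1) with $q_j=1/s$. Its range is the row space of $A$, and*
$$\mathbb E\,(BB^T)^+\preceq\frac{s}{s-r+1}K^2I .$$

### B. Coefficient Measurement

We describe the measurement with bosonic modes, which Appendix C replaces by qubits. There are $d$ *signal* modes with annihilation operators $b=(b_1,\dots,b_d)$. There are $s$ *pointer* modes with annihilation operators $c_j$, positions $y_j=c_j+c_j^\dagger$ and momenta $p_j=-i\partial/\partial y_j$. Let $\mathcal F$ be the joint Fock space and $\hat N$ its total number operator.

A *probe* is a column of $d+s$ operators. Its $i$th signal entry is a multiple of $b_i$, and its $j$th pointer entry is a linear combination of $y_j$ and $p_j$. We regard it as a map from $\mathcal F$ to $\mathbb C^{d+s}\otimes\mathcal F$. Probes contain no signal creation operators, which keeps $d$ out of the query bounds.

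For a real block-encoded $d\times s$ matrix $B$, set
$$Z=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
The next lemma simulates Hamiltonians containing an inverse of a shift of $Z$. Its query cost depends on the actual trajectory, and not on the norm of the Hamiltonian.

**Lemma 2.** *For $0\le t\le T$, let $F_t,G_t$ be known probes and $\Delta_t$ a known real diagonal matrix such that $R_t=(Z+\Delta_t)^{-1}$ exists. Let the unit vectors $\Psi_t$ satisfy*
$$i\dot\Psi_t=(F_t^\dagger R_tG_t+G_t^\dagger R_tF_t)\Psi_t,\qquad \int_0^T\big(\|R_tF_t\Psi_t\|^2+\|R_tG_t\Psi_t\|^2\big)dt\le\mathcal E .$$
*Let $\mathcal P\ge2$ bound $s$, $T$, $\mathcal E$, $\|R_t\|$, $\|(\hat N+1)^2\Psi_t\|$, and the moduli and Lipschitz constants of the coefficients of $F_t,G_t,\Delta_t$.*

*For $0<\eta<1$, there is a circuit with $O(1+\mathcal E\eta^{-2})$ calls to the block-encoding that maps $\Psi_0$ to within $\eta$ of $\Psi_T$. It depends only on the known coefficients and on $\mathcal E,\mathcal P,\eta$. It acts on states truncated to $\mathrm{poly}(\mathcal P/\eta)$ quanta. For efficiently computable coefficients it has $\mathrm{poly}(\mathcal P/\eta,\log d)$ gates.*

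The proof, in Appendix C, uses the transducers of Belovs, Jeffery and Yolcu [13]. Chen, Gao, Wang and Zhou [14] combined transducers with Cayley steps to simulate block-encoded time-dependent Hamiltonians. Our construction is of the same kind, with the matrix inversion built into the catalyst.

The first use of Lemma 2 prepares the pointer. For $M\succ0$, let $\psi_M(y)\propto e^{-y^TMy/4}$ be normalized. Its position distribution is $N(0,M^{-1})$.

**Lemma 3.** *Let $B$ have rank at most $r'$, where $r'\ge1$. Let $D\succ0$ be a known diagonal matrix and $M=B^TB+D$. Given a number $S$ with $\operatorname{tr}M^{-1}\le S\le\operatorname{tr}D^{-1}$, the state $\psi_M$ can be prepared within error $\eta$ using*
$$O\Big(1+\eta^{-2}\sqrt{r'S}\,\big(1+\ln(\operatorname{tr}D^{-1}/S)\big)\Big)$$
*calls. At the same cost, $N(0,M^{-1})$ can be sampled within total variation distance $\eta$. The gate count is polynomial in $s,\|D\|,\|D^{-1}\|,1/\eta$ and $\log d$.*

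The proof is in Appendix D. The second use of Lemma 2 is a von Neumann measurement of the signal. Suppose we have copies of a unit vector $u\in\mathbb C^d$, with $u=By_*$ for some $y_*\in\mathbb C^s$ of norm at most a known $Y$. Fix $0<\delta<1$.

**Algorithm 2 (Pointer read-out).** Put $\lambda=\delta/Y$, $\alpha=\sqrt s/\delta$ and $M=B^TB+\lambda^2I$.

1. Draw $n$ from the Poisson distribution of mean $\alpha^2$, and abort if $n>100\alpha^2$. Regard $u^{\otimes n}$ as a state of $n$ quanta in the signal modes.
2. Prepare the pointer in $\psi_M$.
3. Apply $\exp[-i\,p^TM^{-1}B^T(b+b^\dagger)]$.
4. Measure $y$ and output $\hat y=y/(2\alpha)$.

Without the cutoff, step 1 produces exactly the mixture of coherent states $|\alpha e^{i\phi}u\rangle$ over a uniform phase $\phi$. We may therefore analyze the run jointly with such a hidden phase.

**Theorem 5.** *Algorithm 2 can be implemented with $O(s\delta^{-2})$ copies, $O(sY\delta^{-1})$ calls and $\mathrm{poly}(s,Y,1/\delta,\log d)$ gates. With probability at least $0.97$,*
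$$\|B\hat y-\operatorname{Re}(e^{i\phi}u)\|\le9\delta\quad\text{and}\quad\|\hat y\|\le9Y .$$

The proof is in Appendix E. No lower bound on the singular values of $B$ is needed.

*Proof of Theorem 2(a).* Run Algorithm 1, stopping at 100 times the bound on its expected cost, and form $B$ as in Lemma 1. Put $Y=10K\sqrt{s/(s-r+1)}$. By Markov's inequality, $\|B^+v\|\le Y$ except with probability $0.01$.

Run Algorithm 2 on $v$ with $\delta=\epsilon/1000$, and abort if $\|\hat y\|>9Y$. Since $v$ is real, success gives $\|B\hat y-\cos\phi\,v\|\le9\delta$. Moreover $|\cos\phi|\ge1/20$ except with probability $0.04$.

Amplitude estimation [11] with $O(Y/\delta)$ calls returns a number $\gamma$ within $\delta$ of $\|B\hat y\|$, except with probability $0.01$. Then $\big|\gamma-|\cos\phi|\big|\le10\delta$, so $\gamma\ge1/25$ and
$$\min_\pm\|B\hat y/\gamma\pm v\|\le25\cdot19\,\delta\le\epsilon/2 .$$
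Output $x=\hat y/(\gamma\sqrt s)$, which satisfies $\|x\|_1\le225Y$. The failure probabilities sum to at most $0.1$. The query count is $O(rK+sY/\epsilon)$. ∎

### C. Row Elimination

Taking $s=r$ above already gives an $r$-term description with $O(r^2\kappa/\epsilon)$ queries. To save the extra factor $\sqrt r$, we start from $2r$ rows and remove the surplus. Carathéodory's theorem says that this can be done, but its usual proof needs the linear dependencies among the rows.

We instead let the coefficients follow a random walk whose steps nearly preserve the represented vector. Lemma 3 supplies the steps, and a coefficient is deleted when it becomes small. The walk is in the spirit of Lovett and Meka [15]. Its weights and log-determinant potential are related to the Vaidya and John walks [16]. Appendix F shows that polylogarithmically many steps suffice.

**Theorem 6.** *Let indices $g(1),\dots,g(s)$ and $x\in\mathbb R^s$ be given, with $\|x\|_1\le L$ and $L\ge1$. For $0<\epsilon<1$, one can find with probability at least $0.9$ a vector $x'$ with at most $r$ nonzero entries such that*
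$$\Big\|\sum_j(x_j-x_j')a_{g(j)}\Big\|\le\epsilon .$$
*This takes $O\big(rL\epsilon^{-1}\mathrm{polylog}(2sL/\epsilon)\big)$ queries and $\mathrm{poly}(s,L,1/\epsilon,\log(md))$ other operations.*

*Proof of Theorem 2(b).* With $s=2r$, the proof of part (a) gives error $\epsilon/2$ and $\|x\|_1=O(K)$, with probability at least $0.9$. Apply Theorem 6 with error $\epsilon/2$. This uses no further copies. ∎

## III. Applications

Theorem 2 consumes $O(r\epsilon^{-2})$ copies, and its proof gives success probability at least $0.8$. It therefore suffices to prepare each copy within trace distance a small constant times $\epsilon^2/r$. This removes the factor $\kappa^{14r}$ from both applications in Ref. [1]. We make no optimality claim for these end-to-end costs.

### A. Singular vectors

Suppose a simple singular value of $A$ is at distance at least $\Delta_\sigma$ from zero and from the other singular values, and is known within $\Delta_\sigma/4$. Its component in $|A\rangle$ has amplitude at least $1/K$. Singular value filtering and amplitude amplification [17] prepare its right singular vector with $\tilde O(K\|A\|_F/\Delta_\sigma)$ queries, with polylogarithmic dependence on the error.

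**Corollary 1.** *An $r$-term description of this singular vector with error $\epsilon$ can be found with $\tilde O\big(r^{3/2}\kappa\|A\|_F/(\Delta_\sigma\epsilon^2)\big)$ queries.*

### B. Linear systems

Let the right-hand side $\mathbf b$ lie in the column space of $A$ and be given by a preparation unitary. The solver of Ref. [18] prepares $|A^+\mathbf b\rangle$ within error $\eta$ using $O(K\,\mathrm{polylog}(K/\eta))$ queries.

**Corollary 2.** *An $r$-term description of $A^+\mathbf b/\|A^+\mathbf b\|$ with error $\epsilon$ can be found with $\tilde O(r^{3/2}\kappa\epsilon^{-2})$ queries.*

### C. Complex and mixed states

We use the random purification channel of Tang, Wright and Zhandry [19], as stated in Ref. [5, Theorem 1.1]. For a rank-$k$ state $\rho$ on $\mathbb C^d$, it turns $\rho^{\otimes n}$ into $n$ copies of one uniformly random purification in $\mathbb C^d\otimes\mathbb C^k$. It can be implemented within diamond distance $\eta$ in time $\mathrm{poly}(n,\log d,\log(1/\eta))$.

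**Corollary 3.** *Let $\rho$ have known rank $k$ and support in the complex span of the rows of $A$. With $O(rk\epsilon^{-2})$ copies and $O(kr^{3/2}\kappa\epsilon^{-1})$ queries, one can find a matrix $B$ of the form (1) with $s=2r$, and $X\in\mathbb C^{2r\times k}$, such that*
$$\|BXX^\dagger B^T-\rho\|_1\le\epsilon$$
*with probability at least $2/3$.*

*Proof.* By Lemma 1, $\operatorname{tr}[\rho(BB^T)^+]\le(15K)^2$ with probability at least $0.99$. A purification is a matrix $V$ with $VV^\dagger=\rho$, so then $\|B^+V\|_F\le15K$.

Apply Theorem 5 to $B\otimes I_{2k}$ and the state $|V\rangle\otimes(|0\rangle-i|1\rangle)/\sqrt2$, with $\delta=\epsilon/40$. Let $X_0,X_1$ be the two halves of the output, and put $X=\sqrt2(X_0+iX_1)$. Then $\|BX-e^{i\phi}V\|_F\le9\sqrt2\,\delta\le\epsilon/3$. The trace-norm error is at most $(\epsilon/3)(2+\epsilon/3)\le\epsilon$. ∎

The copy count matches the $\Omega(rk\epsilon^{-2})$ lower bound for rank-$k$ tomography in a known $r$-dimensional space [20].

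## IV. Conclusion and discussion

Expressing a row-space state in terms of the rows takes $\Theta(r\epsilon^{-2})$ copies and $\Theta(r^{3/2}\kappa\epsilon^{-1})$ queries, and one protocol attains both bounds. When the output is limited to $r$ rows, the query bound is tight up to a polylogarithmic factor. We do not know whether that factor is necessary, nor whether the query count of Corollary 3 is optimal in $k$.

Unlike the protocol of Ref. [1], this one holds all copies in quantum memory at once. Its gate count is polynomial but has not been optimized. It would be useful to know how the query complexity changes when only a few copies can be stored.

## Appendix A: Proof of Theorem 4

Write $|A\rangle=\sum_{j=1}^r\sqrt{\mu_j}\,|u_j\rangle|v_j\rangle$, where $\sum_j\mu_j=1$ and $\mu_j\ge K^{-2}$. Let $\mathcal C=\operatorname{span}\{u_j\}$ and $\varrho=\sum_j\mu_ju_ju_j^T$. We claim that at the start of round $\ell$, the state of the index registers is supported on $\wedge^\ell\mathcal C$. This holds for $\ell=1$.

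On vectors antisymmetric in the first $\ell$ index registers,
$$Q=\frac1{\ell+1}\Big(I-\sum_{h\le\ell}\mathrm{SWAP}_{h,\ell+1}\Big).$$
Compressing $\mathrm{SWAP}_{h,\ell+1}$ by $P$ gives $\varrho$ acting on register $h$. For an $\ell$-element set $T\subset\{1,\dots,r\}$, let $w_T$ be the unit vector $(\wedge_{j\in T}u_j)\otimes|A\rangle$. Then
$$PQw_T=\sin^2\theta_T\,w_T,\qquad \sin^2\theta_T=\frac{\sum_{j\notin T}\mu_j}{\ell+1}\in\Big[\frac{r-\ell}{(\ell+1)K^2},\ \frac12\Big].$$
The planes $\operatorname{span}\{w_T,Qw_T\}$ are therefore mutually orthogonal and invariant under $P$ and $Q$. The state stays in their sum throughout the round. On success it is supported on the span of the $Qw_T$, which lies in $\wedge^{\ell+1}\mathcal C\otimes\mathbb C^d$. This proves the claim.

After a failure, the component in plane $T$ is proportional to $(I-Q)w_T$. Each iteration rotates that plane by $2\theta_T$. For this component, the next measurement succeeds with probability
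$$\frac1{N_\ell}\sum_{j<N_\ell}\sin^2(2j\theta_T)\ge\frac12-\frac1{2N_\ell\sin2\theta_T}\ge\frac14 .$$
The overall success probability is a convex combination of these numbers. Each iteration costs $O(1)$ queries, so the expected total is
$$O\Big(1+\sum_{\ell<r}K\sqrt{\frac{r}{r-\ell}}\Big)=O(rK).$$
The projector $Q$ is implemented with $\mathrm{poly}(r,\log m)$ gates by controlled permutations.

The space $\wedge^r\mathcal C$ is one-dimensional, so the final state is $u_1\wedge\dots\wedge u_r$. With $U=(u_1,\dots,u_r)$, the set $S$ appears with probability $\det(U_S)^2$. By the singular value decomposition, this is proportional to $\det(A_SA_S^T)$. ∎

## Appendix B: Proof of Lemma 1

Identify the row space with $\mathbb R^r$. Put $C=\sum_i\pi_ia_ia_i^T\succeq K^{-2}I$ and $H=\sum_{j\le s}a_{g(j)}a_{g(j)}^T=sBB^T$. The first $r$ rows are independent, so $H$ is invertible.

By Theorem 4 and the Cauchy–Binet formula, the first $r$ indices have density $\det(a_{g(1)},\dots,a_{g(r)})^2/(r!\det C)$ with respect to $\pi^{\otimes r}$. Permute all $s$ indices at random, which does not change $H$. By Cauchy–Binet again, their density with respect to $\pi^{\otimes s}$ is
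$$\frac{\det H}{\binom sr\,r!\,\det C}.$$
For $v\in\mathbb R^r$ we have
$$v^T\operatorname{adj}(H)v=\sum_{|T|=r-1}\det\big((a_{g(j)})_{j\in T},\,v\big)^2\ge0 .$$
Under $\pi^{\otimes s}$, each summand has mean $(r-1)!\,v^T\operatorname{adj}(C)v$. Adding the nonnegative contributions of singular $H$ gives
$$\mathbb E\,v^TH^{-1}v\le\frac{\binom s{r-1}(r-1)!}{\binom sr\,r!}\,v^TC^{-1}v\le\frac{K^2\|v\|^2}{s-r+1}.\qquad∎$$

## Appendix C: Proof of Lemma 2

Let $\sigma_x$ be the Pauli matrix. Stack $F_t$ and $G_t$ into one column $C_t$, and put $\hat Z=\sigma_x\otimes Z$ and $\hat\Delta_t=\sigma_x\otimes\Delta_t$. Then $\hat R_t=(\hat Z+\hat\Delta_t)^{-1}=\sigma_x\otimes R_t$. The Hamiltonian is $H_t=C_t^\dagger\hat R_tC_t$, and the hypothesis reads $\int\|\hat R_tC_t\Psi_t\|^2dt\le\mathcal E$.

Also $\hat Z=E^\dagger JE$ for a known isometry $E$ and the Hermitian unitary
$$J=\sigma_x\otimes\begin{pmatrix}0&\mathcal W\\\mathcal W^\dagger&0\end{pmatrix},$$
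which costs two calls.

*Truncation.* The operator $C_t$ changes the number of quanta by one. We have $\sum_i\|b_i\Psi\|^2\le\langle\Psi|\hat N|\Psi\rangle$, and only $s$ modes carry creation operators. Hence the restriction of $C_t$ to $n$ quanta has norm at most $\mathrm{poly}(\mathcal P)\sqrt{n+1}$, independently of $d$.

Let $\Pi$ project onto the space $\mathcal K$ of at most $\nu$ quanta. Put $C_t'=\Pi C_t\Pi$ and $H_t'=C_t'^\dagger\hat R_tC_t'$. The operators $H_t$ and $H_t'$ agree on states with at most $\nu-2$ quanta. Both change the number of quanta by at most two, and have norm at most $\mathrm{poly}(\mathcal P)(n+1)$ on $n$ quanta. The bound on $\|(\hat N+1)^2\Psi_t\|$ therefore gives
$$\|(H_t-H_t')\Psi_t\|\le\mathrm{poly}(\mathcal P)/\nu .$$
Let $\Psi_t'$ evolve under $H_t'$ from $\Pi\Psi_0$. Duhamel's formula gives
$$\|\Psi_t'-\Psi_t\|\le\mathrm{poly}(\mathcal P)/\nu,\qquad\text{and so}\qquad\|\hat R_t(C_t'\Psi_t'-C_t\Psi_t)\|\le\mathrm{poly}(\mathcal P)/\sqrt\nu .$$

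*Time steps.* Let $h=T/N$, and let a subscript $j$ on an operator denote time $jh$. Define $\varphi_0=\Pi\Psi_0$ and
$$\varphi_{j+1}-\varphi_j=-ihH_j'\bar\varphi_j,\qquad\bar\varphi_j=(\varphi_j+\varphi_{j+1})/2 .$$
Each step is a unitary Cayley transform, within $\mathrm{poly}(\mathcal P,\nu)h^2$ of the exact step. Choose first $\nu$ and then $N$ as sufficiently large polynomials in $\mathcal P/\eta$. We obtain $\|\varphi_0-\Psi_0\|\le\eta/4$, $\|\varphi_N-\Psi_T\|\le\eta/4$ and
$$h\sum_{j<N}\|\hat R_jC_j'\bar\varphi_j\|^2=O(\mathcal E+\eta^2).\tag{2}$$

*One oracle call for all steps.* Put $\beta=\sqrt{h/2}$ and $u_j=\beta\hat R_jC_j'\bar\varphi_j$. The Hermitian matrix
$$\mathcal N_j=\begin{pmatrix}0&\beta C_j'^\dagger\\\beta C_j'&-\hat\Delta_j\end{pmatrix}$$
does not depend on the oracle. It maps $(\bar\varphi_j,u_j)$ to $(\tfrac h2H_j'\bar\varphi_j,\hat Zu_j)$. Consequently
$$(I+i\mathcal N_j)(\bar\varphi_j,u_j)=\big(\varphi_j,(I+i\hat Z)u_j\big),\qquad(I-i\mathcal N_j)(\bar\varphi_j,u_j)=\big(\varphi_{j+1},(I-i\hat Z)u_j\big).$$
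Embed the second summand into the oracle's space by $E$. Let $S_j$ act as the unitary $(I-i\mathcal N_j)(I+i\mathcal N_j)^{-1}$ on the two summands, and as $-I$ on the orthogonal complement of the range of $E$. Then
$$S_j\big(\varphi_j\oplus(I+iJ)Eu_j\big)=\varphi_{j+1}\oplus(I-iJ)Eu_j .$$
Set $\chi_j=(I-iJ)Eu_j$. Since $J^2=I$, we have $iJ\chi_j=(I+iJ)Eu_j$.

Give each $\chi_j$ its own direct summand, and put $\chi=\bigoplus_j\chi_j$. Let $\mathcal U$ first apply $iJ$ on all these summands, which is one controlled use of $J$, and then apply $S_0,\dots,S_{N-1}$ in order. We obtain
$$\mathcal U(\varphi_0\oplus\chi)=\varphi_N\oplus\chi .$$
Moreover $\|\chi\|^2=2\sum_j\|u_j\|^2$ equals the left side of (2).

*Removing the catalyst $\chi$.* This step follows Ref. [13]. Use a counter register to form $n^{-1/2}\sum_{l=1}^n|l\rangle\varphi_0$. For $l=1,\dots,n$, apply $\mathcal U$ to the direct sum of the $l$th branch and one shared catalyst space. Then undo the preparation of the counter.

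If the catalyst space initially held $\chi/\sqrt n$, the result would be exactly $\varphi_N\oplus\chi/\sqrt n$. It actually holds $0$, so by unitarity the result is within $2\|\chi\|/\sqrt n$ of $\varphi_N$. By (2), some $n=O(1+\mathcal E\eta^{-2})$ makes this at most $\eta/2$.

*Gates.* Encode a Fock basis state by the sorted list of its occupied modes, with multiplicity. Each $\mathcal N_j$ has polynomial norm and $O(\nu+s)$ efficiently computable nonzero entries per row. Sparse-matrix singular value transformation [17] implements its Cayley transform to inverse-polynomial error with polynomially many gates. There are $nN$ such transforms. ∎

Two conversions are needed when the lemma is applied, and neither uses queries.

First, a sorted list can be mapped efficiently to the uniform superposition of its distinct orderings. Draw its entries coherently without replacement, and then erase the list by sorting the result. The inverse of this isometry converts $u^{\otimes n}$ to the Fock encoding.

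Second, a truncated pointer mode has dimension $\nu+1$. Preparing a known one-mode state, or measuring its position in bins of inverse-polynomial width, therefore takes polynomially many gates. We report a uniform point of the observed bin. All Gaussians below have polynomially bounded means, covariances and inverse covariances. Hence this changes their law by an arbitrarily small inverse polynomial in total variation.

## Appendix D: Proof of Lemma 3

For $\gamma>0$, $\Delta=\operatorname{diag}(-\gamma I_d,D/\gamma)$ and $\Sigma=(B^TB+D)^{-1}$, multiplication verifies
$$(Z+\Delta)^{-1}=\begin{pmatrix}-\gamma^{-1}(I-B\Sigma B^T)&B\Sigma\\\Sigma B^T&\gamma\Sigma\end{pmatrix}.\tag{3}$$

Let $D_t=e^{2(T-t)}D$, where $T\ge0$ is minimal such that $D_0\succeq(s/\eta)I$. Put $M_t=B^TB+D_t$, $\Sigma_t=M_t^{-1}$ and $\Psi_t=\psi_{M_t}$, with the signal in the vacuum.

Since $\|B\|\le1$, the eigenvalues $\varepsilon_j$ of $D_0^{-1/2}B^TBD_0^{-1/2}$ are at most $\eta/s$. Thus
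$$\langle\psi_{D_0}|\psi_{M_0}\rangle=\prod_j\Big(\frac{2\sqrt{1+\varepsilon_j}}{2+\varepsilon_j}\Big)^{1/2}=1-O(\eta^2).$$
At an error of $O(\eta)$, we may start from the known product state $\psi_{D_0}$.

Using $\dot M_t=-2D_t$ and $p\Psi_t=\frac i2M_ty\Psi_t$, we find
$$\dot\Psi_t=\tfrac12\big(y^TD_ty-\operatorname{tr}\Sigma_tD_t\big)\Psi_t=-\tfrac i2\big(p^T\Sigma_tD_ty+y^TD_t\Sigma_tp\big)\Psi_t .$$
Put $S_t=\min(S,\operatorname{tr}D_t^{-1})$, which is at least $\operatorname{tr}\Sigma_t$, and let $\gamma_t=\sqrt{r'/S_t}$. By (3), the evolution has the form in Lemma 2 with
$$\Delta_t=\operatorname{diag}(-\gamma_tI,D_t/\gamma_t),\qquad F_t=\gamma_t^{-1/2}(0,p),\qquad G_t=\tfrac12\gamma_t^{-1/2}(0,D_ty).$$
Suppressing $t$, we have
$$RF\Psi=\tfrac i2\gamma^{-1/2}(By,\gamma y)\Psi,\qquad RG\Psi=\tfrac12\gamma^{-1/2}(B\Sigma Dy,\gamma\Sigma Dy)\Psi .$$
The vector $y$ has covariance $\Sigma$, and $\Sigma Dy$ has covariance $\Sigma D\Sigma D\Sigma\preceq\Sigma$. Also $\operatorname{tr}B\Sigma B^T\le r'$. The two squared norms therefore sum to at most
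$$\frac{r'+\gamma_t^2S_t}{2\gamma_t}=\sqrt{r'S_t}.$$
Its integral is at most $\sqrt{r'S}\,\big(1+\frac12\ln(\operatorname{tr}D^{-1}/S)\big)$.

The coefficients are polynomially bounded and Lipschitz, and $\|R_t\|$ is polynomially bounded by (3). The state $\Psi_t$ is Gaussian on $s$ modes with polynomially bounded covariance, so Wick's formula bounds $\|(\hat N+1)^2\Psi_t\|$ polynomially. Apply Lemma 2 and rescale $\eta$ by a constant. Measuring $y$ gives the sample. ∎

## Appendix E: Proof of Theorem 5

Put $\Sigma=M^{-1}$. Lemma 3, with $D=\lambda^2I$, $S=s/\lambda^2$ and $r'=s$, implements step 2 to any fixed error with $O(s/\lambda)$ calls.

*Cost of step 3.* Fix $\phi$ and put $\beta=\alpha e^{i\phi}u$. Take
$$\Delta=\operatorname{diag}(-\lambda I_d,\lambda I_s),\qquad F=\lambda^{-1/2}(0,p),\qquad G=\lambda^{1/2}(b,0).$$
By (3), $F^\dagger RG+G^\dagger RF$ equals $H=p^T\Sigma B^T(b+b^\dagger)$. Let $\Psi_t=e^{-itH}(|\beta\rangle\otimes\psi_M)$ for $0\le t\le1$.

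The momentum commutes with $H$, so its second-moment matrix remains $M/4$. Hence
$$\|RF\Psi_t\|^2=\frac{\operatorname{tr}B\Sigma B^T+\lambda^2\operatorname{tr}\Sigma}{4\lambda}=\frac s{4\lambda}.$$
The commutation relations give $b\Psi_t=(\beta-itB\Sigma p)\Psi_t$. Here $\|B\Sigma p\Psi_t\|^2=\frac14\operatorname{tr}B\Sigma B^T\le s/4$. Furthermore,
$$R^2=\operatorname{diag}\big((BB^T+\lambda^2I)^{-1},\Sigma\big),$$
and $u=By_*$ implies $u^\dagger(BB^T+\lambda^2I)^{-1}u\le Y^2$. It follows that
$$\|RG\Psi_t\|^2\le2\lambda\Big(\alpha^2Y^2+\frac s{4\lambda^2}\Big)=\frac{5s}{2\lambda}.$$

After an orthogonal change of signal modes, $\Psi_t$ is the vacuum outside at most $2s$ modes. On those modes it is Gaussian, with polynomially bounded mean and covariance. This gives the moment bound required by Lemma 2. That lemma, with $\mathcal E=3s/\lambda$, implements step 3 to any fixed error using $O(s/\lambda)=O(sY/\delta)$ calls. The circuit does not depend on $u$ or $\phi$.

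*Accuracy.* Put $w=\operatorname{Re}(e^{i\phi}u)$. In the state $|\beta\rangle$, the commuting observables $b_i+b_i^\dagger$ have joint law $N(2\alpha w,I)$. Step 3 translates $y$ by $\Sigma B^T(b+b^\dagger)$. In the ideal run, therefore,
$$\hat y=\Sigma B^Tw+e,$$
where $e$ is a centered Gaussian with covariance $(\Sigma B^TB\Sigma+\Sigma)/(4\alpha^2)\preceq\Sigma/(2\alpha^2)$. Thus $\mathbb E\,e^TMe\le\delta^2/2$. With probability at least $0.99$,
$$\|Be\|^2+\lambda^2\|e\|^2\le50\delta^2 .$$

The vector $\Sigma B^Tw$ minimizes $\|By-w\|^2+\lambda^2\|y\|^2$. Testing with $y=\operatorname{Re}(e^{i\phi}y_*)$ shows that the minimum is at most $\lambda^2Y^2=\delta^2$. Since $1+\sqrt{50}<9$, both claimed inequalities follow.

The Poisson cutoff fails with probability at most $0.01$. We choose the implementation errors to contribute at most another $0.01$. ∎

## Appendix F: Proof of Theorem 6

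Assume $s>r$, and write $a_j$ for $a_{g(j)}$. For a sufficiently large constant $C_0$, put
$$\Lambda=C_0\ln(2sL/\epsilon),\qquad\eta=\frac1{10\sqrt\Lambda},\qquad\delta=\frac{\epsilon}{\Lambda^5\sqrt r}.$$
The implied constants in the step count below do not depend on $C_0$.

We maintain an active set $I$, coefficients $x_i$ and positive weights $w_i$ for $i\in I$. Whenever $|x_i|<\epsilon/(2s)$, including at the start, index $i$ is deleted. On the active set define
$$X=\operatorname{diag}(x),\quad W=\operatorname{diag}(w),\quad\Gamma=\delta^{-2}(a_i^Ta_j)_{i,j},\quad\Sigma=(X\Gamma X+W)^{-1},$$
$$\tau_i=w_i\Sigma_{ii},\qquad\tau=\sum_i\tau_i,\qquad\omega=\sum_iw_i .$$
Since $\Sigma\preceq W^{-1}$, we have $\tau_i\le1$. Since $\Gamma$ has rank at most $r$,
$$\tau=|I|-\operatorname{tr}(X\Gamma X\Sigma)\ge|I|-r.\tag{4}$$
This formula also shows that $\tau$ is nondecreasing in the weights. We first assume exact samples from $N(0,\Sigma)$.

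### The walk

A *repair* consists of rounds. In each round, use $O(\Lambda)$ samples to estimate all $\Sigma_{ii}$ within a factor of two, with failure probability at most $se^{-\Lambda}$. An index passes once its estimate is at most $2$. Double the weight of every index that has not yet passed, and continue until all have passed.

Run the following phase while $|I|>r$.

1. Put $k=|I|-r$ and reset all weights to $1$.
2. Halve all weights and repair. Repeat this until the new value of $\omega$ exceeds $2/3$ of its value before the halving.
3. Draw $\zeta\sim N(0,\eta^2\Sigma)$, replace each $x_i$ by $x_i(1+\zeta_i)$, and make the required deletions. If $|I|-r\le k/2$, end the phase. Otherwise repair and repeat this step.

Abort before any step with $\|\zeta\|_\infty>1/2$. Also abort if $\|x\|_1>100L$, or if the run would exceed $\Lambda^9$ steps or $\Lambda^{12}$ samples. The deterministic statements below hold up to the first inaccurate estimate or abort.

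### Weights

An index is doubled only if $\Sigma_{ii}>1$, which implies $w_i<\tau_i\le1$. Hence all weights are at most $2$. Doubling only decreases $\Sigma$, so after a repair every $\Sigma_{ii}\le4$. By (4), we then have $\omega\ge\tau/4\ge1/4$.

Step 2 therefore makes $O(\log 2s)$ halvings. All weights are at least $(2s)^{-O(1)}$, and each repair has $O(\Lambda)$ rounds.

One round adds at most $\tau$ to $\omega$, and $\tau$ does not decrease during a repair. For the last halving in step 2,
$$\omega_{\rm new}\le\tfrac12\omega_{\rm old}+O(\Lambda)\tau_{\rm new}\le\tfrac34\omega_{\rm new}+O(\Lambda)\tau_{\rm new}.$$
Let a superscript $(t)$ denote the value just before walk step $t=0,1,\dots$ of a phase. We have shown
$$\omega^{(0)}=O(\Lambda\tau^{(0)}).\tag{5}$$

Each $\zeta_i$ has variance at most $4\eta^2$. A given step thus has $\|\zeta\|_\infty>1/2$ with probability at most $2se^{-\Lambda}$.

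### Length of a phase

Put $\mu_i=w_i/x_i^2$ and
$$\Phi=\ln\det(\Gamma+\operatorname{diag}\mu).$$
The determinant is a polynomial in $\mu$ whose coefficients are principal minors of $\Gamma$, hence nonnegative. So $\Phi$ is convex in $(\ln\mu_i)_i$, and its gradient in these variables is $(\tau_i)_i$.

Throughout, $|\ln\mu_i|=O(\Lambda)$. Deleting $i$ divides the determinant by a Schur complement in $[\mu_i,\mu_i+\delta^{-2}]$, so it changes $\Phi$ by $O(\Lambda)$. While the phase continues, the number of deletions in it is less than $k/2$. By (4), this is less than $\tau^{(t)}$.

Compare $\mu^{(t)}$ with $\mu^{(0)}$ on the current active set, using convexity with the gradient at $\mu^{(t)}$. Then restore the deleted indices at their initial values. This gives
$$\Phi^{(t)}-\Phi^{(0)}\le O(\Lambda\tau^{(t)}).\tag{6}$$

We next bound the increase of $\Phi$ from below, again by convexity. A doubling round increases $\Phi$ by at least $\ln2\sum_{i\text{ doubled}}\tau_i$. This is at least $\ln2$ times the weight added. A walk step increases $\Phi$ by at least
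$$-2\sum_i\tau_i\ln(1+\zeta_i)\ \ge\ \xi:=-2\sum_i\tau_i\zeta_i+\tfrac12\sum_i\tau_i\zeta_i^2 .$$

Put $\theta=\eta^2\sum_i\tau_i^2/w_i$. Cauchy–Schwarz gives $\theta\ge\eta^2\tau^2/\omega$. Conditionally on the past, $\sum_i\tau_i\zeta_i$ is a centered Gaussian of variance at most $\theta$, because $\Sigma\preceq W^{-1}$. Also $\sum_i\tau_i\zeta_i^2$ is distributed as $\sum_j\lambda_jg_j^2$ for independent standard Gaussians $g_j$, where $\sum_j\lambda_j=\theta$ and
$$0\le\lambda_j\le\eta^2\max_i\tau_i/w_i\le4\eta^2\le1 .$$
Another use of Cauchy–Schwarz yields
$$\mathbb E\,e^{-\xi/32}\le\big(e^{\theta/128}\big)^{1/2}\prod_j(1+\lambda_j/16)^{-1/4}\le e^{-\theta/256}.$$

Let $\Theta_t=\sum_{l<t}\theta^{(l)}$. Then $\exp\big(\Theta_t/256-\sum_{l<t}\xi^{(l)}/32\big)$ is a nonnegative supermartingale. By the maximal inequality, except with probability $e^{-\Lambda}$,
$$\sum_{l<t}\xi^{(l)}\ge\Theta_t/8-32\Lambda\qquad\text{for all }t.$$

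Let $\rho_t$ be the weight added by repairs between times $0$ and $t$. Combine these lower bounds with (6), the bound on deletions, and $\tau^{(t)}\ge1$. We obtain
$$\Theta_t+\rho_t=O(\Lambda\tau^{(t)}).\tag{7}$$

By (5), $\Theta_1\ge\eta^2(\tau^{(0)})^2/\omega^{(0)}=\Omega(\omega^{(0)}/\Lambda^3)$. For $t\ge1$, equation (7) therefore gives $\omega^{(t)}\le\omega^{(0)}+\rho_t=O(\Lambda^4\tau^{(t)})$. Using (7) once more,
$$\Theta_{t+1}-\Theta_t\ge\frac{\eta^2(\tau^{(t)})^2}{\omega^{(t)}}=\Omega\Big(\frac{\tau^{(t)}}{\Lambda^5}\Big)=\Omega\Big(\frac{\Theta_t}{\Lambda^6}\Big).$$
We have $\Theta_1=\Omega(\Lambda^{-3})$, while (7) gives $\Theta_t=O(\Lambda s)$. The phase must therefore end within $O(\Lambda^7)$ steps.

There are $O(\Lambda)$ phases. The whole run has $O(\Lambda^8)$ steps and $O(\Lambda^{10})$ samples, which is below the abort thresholds.

### Error

By symmetry, $\zeta\,\mathbf 1[\|\zeta\|_\infty\le1/2]$ has conditional mean zero, and an executed step changes no sign. Hence $\|x\|_1$ is a nonnegative supermartingale. It ever exceeds $100L$ with probability at most $0.01$.

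The changes that walk steps make to $\sum_ix_ia_i$ are martingale differences. Each has second moment at most
$$\eta^2\delta^2\operatorname{tr}(X\Gamma X\Sigma)\le\eta^2\delta^2r .$$
Their sum has second moment at most $\Lambda^9\eta^2\delta^2r=\epsilon^2/(100\Lambda^2)$. Its norm is thus at most $\epsilon/2$, except with probability $0.01$. Deletions contribute at most another $\epsilon/2$. The remaining failure events have total probability $O(s\Lambda^{12}e^{-\Lambda})$, which is at most $0.01$ for large $C_0$.

### Quantum implementation

Whenever a sample is requested, every $\Sigma_{ii}\le36$. To see this, note that a reset gives $\Sigma\preceq I$, and halving at most doubles $\Sigma$. A walk step increases $X\Sigma X=(\Gamma+\operatorname{diag}\mu)^{-1}$ by at most a factor $9/4$, and decreases each $x_i^2$ by at most a factor $4$. Deletion and doubling do not increase the remaining diagonal entries.

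Take $B$ as in (1) on the active set, with $q_i=|x_i|/\|x\|_1$. Put $D_{ii}=w_i\delta^2q_i/x_i^2$. Multiplying coordinate $i$ by $x_i/(\delta\sqrt{q_i})$ turns $N(0,\Sigma)$ into $N(0,(B^TB+D)^{-1})$, and
$$\operatorname{tr}(B^TB+D)^{-1}=\sum_i\frac{x_i^2\Sigma_{ii}}{\delta^2q_i}\le\frac{36\|x\|_1^2}{\delta^2}.$$
Apply Lemma 3 with $S=\min(36\|x\|_1^2/\delta^2,\operatorname{tr}D^{-1})$, $r'=r$ and error $\Lambda^{-13}$. The lower bound on the weights gives $\ln(\operatorname{tr}D^{-1}/S)=O(\Lambda)$. One sample therefore costs
$$\sqrt r\,L\delta^{-1}\,\mathrm{poly}(\Lambda)=rL\epsilon^{-1}\,\mathrm{poly}(\Lambda)$$
queries and polynomially many gates.

There are at most $\Lambda^{12}$ samples. Coupling the run with the exact one, up to the latter's first failure, adds at most $1/\Lambda$ to the failure probability. ∎

## Appendix G: Proof of Theorem 3

Both bounds use a hypercube of instances, in the manner of the adversary method [21]. Hiding bits in small rotations also underlies the tomography lower bounds of Ref. [4].

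Let $m=d=r$ and $n=\lfloor(r-1)/2\rfloor$. Take orthonormal vectors $e_0,\dots,e_n,f_1,\dots,f_n$. For $z\in\{\pm1\}^n$, put
$$u_z=n^{-1/2}\sum_jz_jf_j ,$$
and let $z^j$ be $z$ with bit $j$ flipped.

Suppose that, for every $z$, a protocol recovers at least $99.9\%$ of the bits with probability at least $2/3$. Defer its measurements and call its final state $\Psi_z$. Let
$$o=\mathbb E_{z,j}\,|\langle\Psi_z|\Psi_{z^j}\rangle| .$$
A random bit is recovered with probability at least $0.666$. Helstrom's bound and concavity bound this probability by $\frac12+\frac12\sqrt{1-o^2}$. Hence
$$o\le0.95.\tag{8}$$

*Copies.* Let $A=I$ and $v_z=\cos\theta\,e_0+\sin\theta\,u_z$, where $\sin\theta=50\epsilon$. The oracles do not depend on $z$. In a description with error $\epsilon$, the $e_0$ coordinate determines the global sign. The signs of the $f_j$ coordinates then give all but a $1/2500$ fraction of $z$.

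With $N$ copies,
$$o=(1-2\sin^2\theta/n)^N\ge1-5000N\epsilon^2/n .$$
So (8) forces $N=\Omega(r\epsilon^{-2})$.

*Queries.* Define acute angles $\varphi,\theta$ by
$$\sin\varphi=24/\kappa,\qquad\sqrt n\tan\theta=100\epsilon\tan\varphi\le1 .$$
Put $\bar e=n^{-1/2}\sum_{i=1}^ne_i$. Let $A^{(z)}$ have the unit rows
$$a_0=\cos\varphi\,\bar e+\sin\varphi\,e_0,\qquad a_i=\cos\theta\,e_i+\sin\theta\,u_z\quad(1\le i\le n),\qquad f_1,\dots,f_n .$$
If $r$ is even, add the remaining basis vector as a row. The target is $v=e_0$ for every $z$, so copies carry no information.

Consider a vector $h$ with coordinates $h_i$ along $e_i$ and component $h_f$ in the span of the $f_j$. Its unique expansion in the rows has coefficients
$$x_0=\frac{h_0}{\sin\varphi},\qquad x_i=\frac{h_i-h_0\cot\varphi/\sqrt n}{\cos\theta},\qquad x_f=h_f-\tan\theta\Big(\sum_{i\ge1}h_i\Big)u_z+100\epsilon\,h_0u_z .\tag{9}$$
Thus $\|x_f\|\le3\|h\|$ and $\|(x_i)_{i\ge1}\|\le3\|h\|/\sin\varphi$. The whole coefficient vector has norm at most $8\|h\|/\sin\varphi$.

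The row $a_0$, the block $(a_i)_{i\ge1}$ and the block of remaining rows have operator norms at most $1$, $2$ and $1$. So $\|A^{(z)}\|\le3$. The matrix therefore has rank $r$ and condition number at most $24/\sin\varphi=\kappa$.

Given a description with error $\epsilon$, merge repeated indices and fix the global sign using $x_0$. By (9), its $f$-coefficients are within $3\epsilon$ of $100\epsilon\,u_z$. Their signs give all but a $9/10^4$ fraction of $z$, so (8) applies.

It remains to specify the oracles. All rows have norm one, so $V_A$ can be independent of $z$. Let $\mathcal R_z$ rotate each plane $\operatorname{span}(e_j,f_j)$ by the angle $z_j\theta$. Then $\mathcal R_z\bar e=\cos\theta\,\bar e+\sin\theta\,u_z$. To prepare $a_i$ for $i\ge1$, prepare $\bar e$, apply $\mathcal R_z$, and apply a known unitary that sends $\bar e$ to $e_i$ and fixes every $f_j$. A query is thus one controlled $\mathcal R_z^{\pm1}$ between known unitaries.

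The operator $\mathcal R_z^\dagger\mathcal R_{z^j}-I$ has norm $2\sin\theta$ and is supported on the $j$th plane. Let $\Pi_j$ be the projector onto that plane. If $\Psi_z$ now denotes the state just before the rotation, a query changes $\langle\Psi_z|\Psi_{z^j}\rangle$ by at most
$$2\theta\,\|\Pi_j\Psi_z\|\,\|\Pi_j\Psi_{z^j}\|\le\theta\big(\|\Pi_j\Psi_z\|^2+\|\Pi_j\Psi_{z^j}\|^2\big).$$
The $\Pi_j$ are orthogonal, so the average overlap changes by at most $2\theta/n$. It starts at $1$. By (8), the number of queries is at least
$$\frac n{40\theta}\ge\frac{n^{3/2}}{4000\,\epsilon\tan\varphi}=\Omega(r^{3/2}\kappa\epsilon^{-1}).\qquad∎$$
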